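\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathcal I}
\newcommand{\Iperp}{\mathcal I^{\perp}}
\newcommand{\bg}{\mathbf g}

\title{A SHORT PROOF OF LOCAL ASYMPTOTIC NORMALITY FOR THE MIXED FRACTIONAL ORNSTEIN--UHLENBECK PROCESS SAMPLED AT HIGH FREQUENCY}
\author{Claude}
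\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the three parameter LAN theorem of Cai, Shang and Zhang for the stationary process
\[
\dd X_t=-\alpha X_t\,\dd t+\sigma\,\dd B_t^H+\dd W_t,\qquad 3/4<H<1,
\]
observed at the times $\Delta_n,\dots,n\Delta_n$. We write the score matrices and the exact covariance perturbation as values of one linear map, and show that this map is uniformly bounded and asymptotically isometric. Both facts follow by comparing a reproducing kernel with two explicit functions. No approximation of inverses or products of Toeplitz matrices is needed, and the model is differentiated only once. The proof works whenever $\Delta_n\to0$ and $n\Delta_n\to\infty$, so it also removes the mesh conditions of the original theorem.
\end{abstract}

\section{Introduction}
Let $X$ be the mixed fractional Ornstein--Uhlenbeck (mfOU) process, that is, the stationary solution of
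\[
\dd X_t=-\alpha X_t\,\dd t+\sigma\,\dd B_t^H+\dd W_t .
\]
Here the fractional Brownian motion $B^H$ and the standard Brownian motion $W$ are independent, and $\theta=(\sigma,H,\alpha)$ ranges over $\Theta=(0,\infty)\times(3/4,1)\times(0,\infty)$. The data are
\[
X^{(n)}=(X_{t_1},\dots,X_{t_n})^\top,\qquad t_j=j\Delta_n,\qquad \Delta_n\to0,\qquad T_n:=n\Delta_n\to\infty .
\]

Three lines of earlier work are relevant. The first concerns mixed fractional models. Cheridito \cite{Cheridito} identified the threshold $H=3/4$. For continuous observation, Chigansky and Kleptsyna \cite{CK} proved local asymptotic normality (LAN) for mixed fractional Brownian motion, with the information given by Whittle's formula, and Cai and Zhang \cite{CZ} treated the drift and Hurst parameters of the mfOU process. The theorem we reprove is due to Cai, Shang and Zhang \cite[Theorem~2.1]{CSZ}, who follow the method of Cai and Shang \cite{CS}. They estimate the scores and their projections one at a time, using Toeplitz product approximations adapted from \cite{CS} and a cutoff at frequency $1/n$. They then bound the second and third derivatives of the covariance matrix.

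The second is the general likelihood theory of stationary Gaussian sequences. LAN was obtained by Cohen et al.\ \cite{CGLL} for a fixed long-memory spectral density, by Brouste and Fukasawa \cite{BF} for high-frequency fractional Gaussian noise, and by Chong and Mies \cite{CM} for triangular arrays. This theory also rests on trace approximations for products of Toeplitz matrices and their inverses.

The third, from which we borrow our method, is the study of Christoffel--Darboux kernels. Estimating such a kernel with a Fej\'er trial polynomial is classical; see M\'at\'e, Nevai and Totik \cite{MNT} and the survey \cite{Simon}. Concentration of the kernel on the diagonal is known as Nevai's condition \cite{BLS}. Camper and Mitkovski \cite{CaMi} and Finski \cite{Finski} derive asymptotics of Toeplitz operators from such concentration, and our inequality \eqref{eq:BL} is the quadratic case of the Berezin--Lieb inequality used in \cite{CaMi}. We use ideas from these works but none of their theorems.

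Our aim is to prove the theorem of \cite{CSZ} without Toeplitz approximations. We work with the spectral density of $X$ on the whole real line, so that the step $\Delta_n$ enters only through a subspace of a fixed Hilbert space. The main step is Lemma~\ref{lem:kernel}, which bounds and localizes the reproducing kernel of this subspace for an arbitrary mesh. It yields every norm estimate we need. It also reduces the LAN remainder to first-order differentiability in a weighted $L^2$ space, in the spirit of Le Cam's differentiability in quadratic mean.

\paragraph{Notation.}
We fix $\theta$, often write $T,\Delta$ for $T_n,\Delta_n$, and take $n$ so large that $T\ge1$. Constants $C$ depend only on $\theta$. Put $\dd\mu=\dd u/2\pi$ on $\R$, and let $\langle p,q\rangle=\int p\bar q\,\dd\mu$ and $\norm{\cdot}$ be the inner product and norm of $L^2(\mu)$. For $Z_n\sim\mathcal N(0,I_n)$ and real symmetric matrices $U,U'$, put $Q_n(U)=Z_n^\top UZ_n-\tr(U)$ and recall that
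\begin{equation}\label{eq:wick}
\mathbb E\,Q_n(U)=0,\qquad \Cov\big(Q_n(U),Q_n(U')\big)=2\,\tr(UU').
\end{equation}

Section~2 states the theorem and introduces the linear map. Section~3 contains an elementary Gaussian lemma. Section~4 proves the kernel estimate and computes the information, and Section~5 deduces LAN.

\section{Main Results}
Set $\rho=2H-1\in(1/2,1)$ and $A=\sigma^2\Gamma(2H+1)\sin(\pi H)$. The process $X$ is the sum of independent ordinary and fractional Ornstein--Uhlenbeck processes. It is therefore centered Gaussian, and the covariance matrix of $X^{(n)}$ is (see \cite{CKM})
\begin{equation}\label{eq:cov}
\Sigma_n(\theta)_{jl}=\int_\R e^{i(t_j-t_l)u}f_\theta(u)\,\dd\mu(u),
\qquad
f_\theta(u)=\frac{1+A|u|^{-\rho}}{\alpha^2+u^2}.
\end{equation}
The sampled spectral density by which \cite{CSZ} specifies the model is the periodization $\Delta^{-1}\sum_{l\in\mathbb Z}f_\theta((\lambda+2\pi l)/\Delta)$. Write $f=f_\theta$, $\Sigma_n=\Sigma_n(\theta)$ and $Z_n=\Sigma_n^{-1/2}X^{(n)}$. Up to a constant, the log-likelihood is
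\[
\ell_n(\vartheta)=-\tfrac12\log\det\Sigma_n(\vartheta)-\tfrac12(X^{(n)})^\top\Sigma_n(\vartheta)^{-1}X^{(n)},
\]
and we denote the score by $\nabla\ell_n(\theta)=(S_{\sigma,n},S_{H,n},S_{\alpha,n})^\top$. Gram--Schmidt orthogonalization in $L^2(P_\theta)$ gives
\begin{equation}\label{eq:GS}
\begin{aligned}
R_{H,n}^\perp&=S_{H,n}-\frac{\Cov(S_{H,n},S_{\sigma,n})}{\Var(S_{\sigma,n})}S_{\sigma,n},\\
S_{\alpha,n}^\perp&=S_{\alpha,n}-\frac{\Cov(S_{\alpha,n},S_{\sigma,n})}{\Var(S_{\sigma,n})}S_{\sigma,n}
-\frac{\Cov(S_{\alpha,n},R_{H,n}^\perp)}{\Var(R_{H,n}^\perp)}R_{H,n}^\perp .
\end{aligned}
\end{equation}
The denominators are positive for large $n$ by Proposition~\ref{prop:info}. Let $M_n$ be the lower-triangular matrix with unit diagonal such that
\[
M_n\nabla\ell_n(\theta)=(S_{\sigma,n},R_{H,n}^\perp,S_{\alpha,n}^\perp)^\top .
\]
These are exactly the projected scores and the matrix $M_n$ of \cite{CSZ}. There the coefficients are written as ratios of traces, which is equivalent by \eqref{eq:wick}. Also, $\sigma\log\Delta_n\,S_{\sigma,n}$ is subtracted from $S_{H,n}$ before projecting, which does not change the residual $R_{H,n}^\perp$.

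With $w(u)=(1+A^{-1}|u|^\rho)^{-1}$ and $b=\partial_H\log A$, the components of $\bg:=\nabla_\theta\log f_\theta$ are
\begin{equation}\label{eq:g}
g_\sigma(u)=\frac2\sigma w(u),\qquad
g_H(u)=(b-2\log|u|)\,w(u),\qquad
g_\alpha(u)=-\frac{2\alpha}{\alpha^2+u^2}.
\end{equation}
Put $J_\nu=\int_\R w(u)^2(\log|u|)^\nu\,\dd u$ for $\nu=0,1,2$ and $m=J_1/J_0$, and define
\begin{equation}\label{eq:constants}
\begin{gathered}
I_{\sigma\sigma}=\frac{J_0}{\pi\sigma^2},\qquad
I_{HH}^\perp=\frac1\pi\Big(J_2-\frac{J_1^2}{J_0}\Big),\qquad
I_{\alpha\alpha}^\perp=\frac1{2\alpha}-\frac{I_{\alpha\sigma}^2}{I_{\sigma\sigma}}-\frac{(I_{\alpha H}^\perp)^2}{I_{HH}^\perp},\\
I_{\alpha\sigma}=-\frac{\alpha}{\pi\sigma}\int_\R\frac{w(u)}{\alpha^2+u^2}\,\dd u,\qquad
I_{\alpha H}^\perp=\frac\alpha\pi\int_\R\frac{w(u)(\log|u|-m)}{\alpha^2+u^2}\,\dd u .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\theta\in\Theta$, $\Delta_n\to0$ and $T_n\to\infty$. The matrices
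\[
\I=\frac1{4\pi}\int_\R\bg(u)\bg(u)^\top\dd u,
\qquad
\Iperp=\diag(I_{\sigma\sigma},I_{HH}^\perp,I_{\alpha\alpha}^\perp)
\]
are positive definite, and the following hold under $P_\theta$.
\begin{enumerate}
\item[(a)] $\zeta_n:=T_n^{-1/2}\nabla\ell_n(\theta)\dto\mathcal N(0,\I)$, and for every sequence $z_n\to z$ in $\R^3$,
\[
\ell_n(\theta+T_n^{-1/2}z_n)-\ell_n(\theta)=z_n^\top\zeta_n-\tfrac12z^\top\I z+o_{P_\theta}(1).
\]
\item[(b)] $\Xi_n:=T_n^{-1/2}(S_{\sigma,n},R_{H,n}^\perp,S_{\alpha,n}^\perp)^\top\dto\mathcal N(0,\Iperp)$. With $r_n=\sqrt{T_n}\,(M_n^\top)^{-1}$, for every $h\in\R^3$,
\[
\ell_n(\theta+r_n^{-1}h)-\ell_n(\theta)=h^\top\Xi_n-\tfrac12h^\top\Iperp h+o_{P_\theta}(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is \cite[Theorem~2.1]{CSZ} without its assumptions $\log^2n/T_n\to0$ and $\Delta_n=n^{-\kappa}$, $0<\kappa<1$. Part (a) shows that the scalar rate $\sqrt{T_n}$ already gives a nondegenerate limit. The role of $M_n$ is only to make the information diagonal.
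\end{remark}

\subsection{One linear map for all the matrices}
Put $\Lambda(u)=1+A|u|^{-\rho}$, and let $E$ be the space of real even functions $g$ with
\[
\norm g_E^2:=\int g^2\Lambda\,\dd\mu<\infty .
\]
Since $f$ is integrable and $f\le\alpha^{-2}\Lambda$, the Cauchy--Schwarz inequality shows that $fg$ is integrable for $g\in E$. We may thus define the real symmetric matrix
\begin{equation}\label{eq:G}
G_n(g):=T^{-1/2}\,\Sigma_n^{-1/2}\Big(\int e^{i(t_j-t_l)u}f(u)g(u)\,\dd\mu(u)\Big)_{j,l\le n}\Sigma_n^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:diff}
For $i\in\{\sigma,H,\alpha\}$ we have $g_i\in E$ and
\begin{equation}\label{eq:score}
T^{-1/2}S_{i,n}=\tfrac12Q_n(G_n(g_i)).
\end{equation}
If $z_n\to z$ and $\theta_n=\theta+T^{-1/2}z_n$, then $\gamma_n:=\sqrt T\,(f_{\theta_n}/f-1)\to z^\top\bg$ in $E$.
\end{lemma}

\begin{proof}
As $1/2<\rho<1$, there is $\varepsilon>0$ with $\rho+2\varepsilon<1<2\rho-2\varepsilon$. Let $\vartheta$ range over a closed ball in $\Theta$ centered at $\theta$, so small that the corresponding exponent $\rho'$ satisfies $|\rho'-\rho|\le\varepsilon/2$. Differentiating $f_\vartheta$ gives
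\[
\frac{|\nabla_\vartheta f_\vartheta(u)|}{f(u)}
\le C\,\frac{|u|^{-\rho'}(1+|\log|u||)+(1+u^2)^{-1}}{\Lambda(u)}
\le C\begin{cases}|u|^{-\varepsilon},&0<|u|\le1,\\ |u|^{\varepsilon-\rho},&|u|>1.\end{cases}
\]
By the choice of $\varepsilon$, this envelope belongs to $E$. Hence $g_i\in E$, and \eqref{eq:cov} may be differentiated under the integral. The Gaussian score formula $S_{i,n}=\frac12Q_n(\Sigma_n^{-1/2}(\partial_i\Sigma_n)\Sigma_n^{-1/2})$ becomes \eqref{eq:score}. Finally, $\gamma_n(u)\to z^\top\bg(u)$ for $u\ne0$. For large $n$ the mean value theorem bounds $|\gamma_n|$ by $|z_n|$ times the envelope, so dominated convergence applies.
\end{proof}

\section{Preliminaries: Gaussian quadratic forms}
The only probabilistic ingredient is the following standard fact; compare \cite[Sections~3 and~5]{CSZ}. We include its proof.

\begin{lemma}\label{lem:gauss}
Let $U_n$ be real symmetric $n\times n$ matrices with $\norm{U_n}_\op\to0$ and $\frac12\norm{U_n}_\F^2\to\tau<\infty$. Then $\frac12Q_n(U_n)\dto\mathcal N(0,\tau)$, and
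\[
L_n:=-\tfrac12\log\det(I_n+U_n)+\tfrac12Z_n^\top\big(I_n-(I_n+U_n)^{-1}\big)Z_n
=\tfrac12Q_n(U_n)-\tfrac\tau2+o_P(1).
\]
\end{lemma}

\begin{proof}
The eigenvalues $s_j$ of $U_n$ satisfy $\max|s_j|\to0$ and $\sum s_j^2\to2\tau$, so $\sum|s_j|^3\to0$. The coordinates $\xi_j$ of $Z_n$ in an orthonormal eigenbasis are independent standard normal variables, and $Q_n(U_n)=\sum s_j(\xi_j^2-1)$. For fixed $t\in\R$,
\[
\mathbb E\,e^{itQ_n(U_n)/2}=\prod_je^{-its_j/2}(1-its_j)^{-1/2}
=\exp\Big(-\frac{t^2}4\sum_js_j^2+o(1)\Big)\to e^{-\tau t^2/2}.
\]
Moreover,
\[
L_n-\tfrac12Q_n(U_n)=\frac12\sum_j\Big(s_j-\log(1+s_j)-\frac{s_j^2}{1+s_j}\xi_j^2\Big)
\]
has mean $-\frac14\sum s_j^2+O(\sum|s_j|^3)\to-\tau/2$ and variance $O(\sum s_j^4)\to0$.
\end{proof}

\section{Analysis of the score functions}
By \eqref{eq:score}, the three scores can be studied together through the map $G_n$. We first estimate a reproducing kernel, then the norms of $G_n(g)$, and finally identify the information.

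\subsection{Localization of the reproducing kernel}
Let $V_n\subset L^2(\mu)$ be the complex span of the linearly independent functions
\[
e_j(v)=\sqrt{f(v)}\,e^{it_jv},\qquad 1\le j\le n.
\]
Their Gram matrix is $\Sigma_n$, so the functions $\varphi_j=\sum_l(\Sigma_n^{-1/2})_{jl}\,e_l$ form an orthonormal basis of $V_n$. For $u\ne0$ put
\[
k_u(v):=T^{-1/2}\sum_{j=1}^n\overline{\varphi_j(u)}\,\varphi_j(v).
\]
Then $|k_u(v)|=|k_v(u)|$, and $k_u$ is the unique element of $V_n$ such that
\begin{equation}\label{eq:repr}
\langle p,k_u\rangle=T^{-1/2}p(u)\qquad\text{for all }p\in V_n.
\end{equation}

\begin{lemma}\label{lem:kernel}
For every $u\ne0$ we have $\norm{k_u}^2\le C\Lambda(u)$ and, for every bounded continuous $g$,
\[
\int g\,|k_u|^2\,\dd\mu\to g(u)\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
We show that $k_u$ is the projection of an explicit function $y_u$, and that it has inner product $1$ with an explicit function $q_u$. Both have norm tending to $1$, which forces $k_u$ to be close to $q_u$.

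\emph{Step 1: a trapezoidal window.} Let $\chi(t)=(1-\operatorname{dist}(t,[0,T]))_+$, $\widehat\chi(x)=\int\chi(t)e^{itx}\dd t$ and $F=|\widehat\chi|^2/T$. Plancherel's identity for $\chi$ and $\chi'$ gives
\begin{equation}\label{eq:moments}
\int F\,\dd\mu=1+\frac2{3T},\qquad \int x^2F(x)\,\dd\mu(x)=\frac2T .
\end{equation}
In particular $\widehat\chi$ is integrable. Define
\[
y_u(v):=\sqrt{\frac{f(u)}{Tf(v)}}\;\widehat\chi(v-u),
\qquad\text{so that}\qquad
\norm{y_u}^2=\int\frac{f(u)}{f(u+x)}F(x)\,\dd\mu(x).
\]
Since $1/f(v)\le\alpha^2+v^2$,
\[
\frac{f(u)}{f(u+x)}\le\Lambda(u)\,\frac{\alpha^2+(u+x)^2}{\alpha^2+u^2}\le2\Lambda(u)\Big(1+\frac{x^2}{\alpha^2}\Big),
\]
and \eqref{eq:moments} yields $\norm{y_u}^2\le C\Lambda(u)$. By the same bound and the continuity of $f$ at $u$, for each $\eta>0$ there is $c=c(u,\eta)$ with $|f(u)/f(u+x)-1|\le\eta+cx^2$ for all $x\neq-u$. So \eqref{eq:moments} also yields $\norm{y_u}\to1$.

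Fourier inversion and $\chi(t_j)=1$ give
\[
\langle e_j,y_u\rangle=\sqrt{f(u)/T}\;e^{it_ju}\int e^{it_jx}\,\overline{\widehat\chi(x)}\,\dd\mu(x)=T^{-1/2}e_j(u).
\]
By \eqref{eq:repr}, $k_u$ is the orthogonal projection of $y_u$ onto $V_n$. Hence $\norm{k_u}\le\norm{y_u}$, which proves the first claim.

\emph{Step 2: the Fej\'er trial function.} Define
\[
q_u:=\frac{\Delta}{\sqrt{Tf(u)}}\sum_{j=1}^ne^{-it_ju}e_j\in V_n .
\]
Then $q_u(u)=\sqrt T$, so $\langle q_u,k_u\rangle=1$ by \eqref{eq:repr}. Also $\int g|q_u|^2\dd\mu=\int\psi\Phi\,\dd\mu$, where
\[
\psi(x)=\frac{g(u+x)f(u+x)}{f(u)},\qquad
\Phi(x)=\frac{\Delta^2}T\Big|\sum_{j=1}^ne^{ij\Delta x}\Big|^2=\frac{\Delta^2\sin^2(Tx/2)}{T\sin^2(\Delta x/2)} .
\]
The function $\psi$ does not depend on $n$. It is integrable, continuous at $0$, and $O(x^{-2})$ at infinity. The kernel $\Phi$ has period $2\pi/\Delta$, has $\mu$-integral $1$ over each period, and is at most $\pi^2/(Tx^2)$ for $|x|\le\pi/\Delta$. Thus, for fixed small $\delta>0$,
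\begin{align*}
\Big|\int\psi\Phi\,\dd\mu-\psi(0)\Big|
\le{}&\sup_{|x|\le\delta}|\psi(x)-\psi(0)|
+\frac{\pi^2}T\int_{|x|>\delta}\frac{|\psi(x)|+|\psi(0)|}{x^2}\,\dd\mu(x)\\
&+\sum_{l\ne0}\ \sup_{|x-2\pi l/\Delta|\le\pi/\Delta}|\psi(x)| .
\end{align*}
The second term is $O(1/T)$. The third is $O(\Delta^2)$, because $|x|\ge\pi|l|/\Delta$ in its $l$-th summand. Letting $n\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{eq:fejer}
\int g\,|q_u|^2\,\dd\mu\to\psi(0)=g(u).
\end{equation}
The case $g=1$ shows that $\norm{q_u}\to1$.

\emph{Step 3: comparison.} By Steps 1 and 2,
\[
\norm{k_u-q_u}^2=\norm{k_u}^2+\norm{q_u}^2-2\le\norm{y_u}^2+\norm{q_u}^2-2\to0 .
\]
By Cauchy--Schwarz, $|k_u|^2-|q_u|^2\to0$ in $L^1(\mu)$, and the second claim follows from \eqref{eq:fejer}.
\end{proof}

\subsection{Operator and Frobenius norms}
The next proposition verifies the hypotheses of Lemma~\ref{lem:gauss} for all the matrices we shall meet.

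\begin{proposition}\label{prop:iso}
For all $g\in E$,
\begin{equation}\label{eq:bounded}
\norm{G_n(g)}_\F\le C\norm g_E .
\end{equation}
If $\gamma_n\to g$ in $E$, then $\norm{G_n(\gamma_n)}_\F\to\norm g$ and $\norm{G_n(\gamma_n)}_\op\to0$.
\end{proposition}

\begin{proof}
By \eqref{eq:G}, $G_n(g)_{jl}=T^{-1/2}\int g\,\varphi_j\overline{\varphi_l}\,\dd\mu$. Summing the squared moduli of the entries gives
\begin{equation}\label{eq:double}
\norm{G_n(g)}_\F^2=\iint g(u)g(v)\,|k_u(v)|^2\,\dd\mu(v)\,\dd\mu(u).
\end{equation}
From $2|g(u)g(v)|\le g(u)^2+g(v)^2$ and the symmetry of $|k_u(v)|$ we obtain
\begin{equation}\label{eq:BL}
\norm{G_n(g)}_\F^2\le\int g(u)^2\norm{k_u}^2\,\dd\mu(u),
\end{equation}
and Lemma~\ref{lem:kernel} gives \eqref{eq:bounded}.

Now let $g_0\in E$ be continuous with compact support, and apply \eqref{eq:double} to $g_0$. By Lemma~\ref{lem:kernel}, $g_0(u)\int g_0|k_u|^2\dd\mu$ tends to $g_0(u)^2$ for $u\neq0$. It is dominated by $C\norm{g_0}_\infty|g_0(u)|\Lambda(u)$, which is integrable because $\rho<1$. Hence $\norm{G_n(g_0)}_\F\to\norm{g_0}$. Next, for a unit vector $x\in\R^n$,
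\[
|x^\top G_n(g_0)x|=T^{-1/2}\,\Big|\int g_0\,\Big|\sum_jx_j\varphi_j\Big|^2\dd\mu\Big|\le T^{-1/2}\norm{g_0}_\infty,
\]
so $\norm{G_n(g_0)}_\op\to0$.

Finally let $\gamma_n\to g$ in $E$. Applying \eqref{eq:bounded} to $\gamma_n-g_0$, and using $\norm\cdot_\op\le\norm\cdot_\F$ and $\norm\cdot\le\norm\cdot_E$, we find
\[
\limsup_{n\to\infty}\Big(\big|\norm{G_n(\gamma_n)}_\F-\norm g\big|+\norm{G_n(\gamma_n)}_\op\Big)\le C\norm{g-g_0}_E .
\]
Such functions $g_0$ are dense in $E$, since $\Lambda$ is even and locally integrable. The left side is therefore zero.
\end{proof}

\subsection{The information matrix and the projections}
The projections need no separate estimates, because Gram--Schmidt orthogonalization is continuous at a positive definite Gram matrix.

\begin{proposition}\label{prop:info}
The matrix $\I$ is positive definite and $\Cov(\zeta_n)\to\I$. Moreover, $M_n$ converges to an invertible matrix $M$, and $M\I M^\top=\Iperp$.
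\end{proposition}

\begin{proof}
By \eqref{eq:wick}, \eqref{eq:score} and Proposition~\ref{prop:iso}, for every $z\in\R^3$,
\[
\Var(z^\top\zeta_n)=\tfrac12\norm{G_n(z^\top\bg)}_\F^2\to\tfrac12\norm{z^\top\bg}^2=z^\top\I z .
\]
Thus $\Cov(\zeta_n)\to\I$. As $u\to\infty$, the functions in \eqref{eq:g} have the distinct orders $u^{-\rho}$, $u^{-\rho}\log u$ and $u^{-2}$. They are therefore linearly independent, and $\I$ is positive definite.

The coefficients in \eqref{eq:GS} are rational functions of $\Cov(\zeta_n)$ whose denominators do not vanish at $\I$. Hence $M_n\to M$, where $M$ is lower triangular with unit diagonal and $M\bg=(g_\sigma,g_H^\perp,g_\alpha^\perp)^\top$ is the Gram--Schmidt orthogonalization of $\bg$ for the inner product $[p,q]=\frac1{4\pi}\int pq\,\dd u$. From \eqref{eq:g} we get $g_H^\perp(u)=-2w(u)(\log|u|-m)$, and then
\begin{gather*}
[g_\sigma,g_\sigma]=I_{\sigma\sigma},\qquad [g_H^\perp,g_H^\perp]=I_{HH}^\perp,\qquad [g_\alpha,g_\alpha]=\frac1{2\alpha},\\
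{[g_\alpha,g_\sigma]}=I_{\alpha\sigma},\qquad [g_\alpha,g_H^\perp]=I_{\alpha H}^\perp .
\end{gather*}
By Pythagoras' theorem $[g_\alpha^\perp,g_\alpha^\perp]=I_{\alpha\alpha}^\perp$. So $M\I M^\top$, the Gram matrix of $M\bg$, equals $\Iperp$.
\end{proof}

\begin{remark}
The constants \eqref{eq:constants} are those of \cite{CSZ}. There $I_{\alpha\sigma}$ and $I_{\alpha H}^\perp$ are defined as the limits of $T^{-1}\Cov(S_{\alpha,n},S_{\sigma,n})$ and $T^{-1}\Cov(S_{\alpha,n},R_{H,n}^\perp)$, which the proof above identifies as $[g_\alpha,g_\sigma]$ and $[g_\alpha,g_H^\perp]$. To recover the closed forms, substitute $t=|u|^\rho/A$ to get, for $s$ near $0$,
\[
\int_\R|u|^sw(u)^2\,\dd u=\frac2\rho A^{(1+s)/\rho}\,\Gamma\Big(\frac{1+s}\rho\Big)\Gamma\Big(2-\frac{1+s}\rho\Big).
\]
At $s=0$ this equals $J_0$, and the second derivative of its logarithm equals $J_2/J_0-m^2$. With $\Psi_1=(\log\Gamma)''$, it follows that
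\[
I_{\sigma\sigma}=\frac{2A^{1/\rho}}{\pi\sigma^2\rho}\,\Gamma\Big(\frac1\rho\Big)\Gamma\Big(2-\frac1\rho\Big),
\qquad
I_{HH}^\perp=\frac{J_0}{\pi\rho^2}\Big(\Psi_1\Big(\frac1\rho\Big)+\Psi_1\Big(2-\frac1\rho\Big)\Big).
\]
\end{remark}

\section{The LAN property under high-frequency observation}
The exact covariance perturbation is itself a value of $G_n$, so the bound \eqref{eq:bounded} controls the whole remainder.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both matrices are positive definite by Proposition~\ref{prop:info}.

(a) Fix $z\in\R^3$. By Proposition~\ref{prop:iso}, Lemma~\ref{lem:gauss} applies to $G_n(z^\top\bg)$ with $\tau=z^\top\I z$. By \eqref{eq:score} this gives $z^\top\zeta_n\dto\mathcal N(0,z^\top\I z)$, and the Cram\'er--Wold device gives $\zeta_n\dto\mathcal N(0,\I)$.

Let $z_n\to z$, and take $\theta_n$ and $\gamma_n$ as in Lemma~\ref{lem:diff}. By \eqref{eq:cov} and \eqref{eq:G},
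\[
\Sigma_n^{-1/2}\,\Sigma_n(\theta_n)\,\Sigma_n^{-1/2}=I_n+U_n,\qquad U_n:=G_n(\gamma_n).
\]
Thus $\ell_n(\theta_n)-\ell_n(\theta)$ is the variable $L_n$ of Lemma~\ref{lem:gauss}. Since $\gamma_n\to z^\top\bg$ in $E$, Proposition~\ref{prop:iso} shows that the lemma applies with the same $\tau$, and
\[
\ell_n(\theta_n)-\ell_n(\theta)=\tfrac12Q_n(U_n)-\tfrac12z^\top\I z+o_{P_\theta}(1).
\]
We may replace $\frac12Q_n(U_n)$ by $z_n^\top\zeta_n$, because \eqref{eq:wick}, \eqref{eq:score} and \eqref{eq:bounded} give
\[
\mathbb E\big(\tfrac12Q_n(U_n)-z_n^\top\zeta_n\big)^2
=\tfrac12\norm{G_n(\gamma_n-z_n^\top\bg)}_\F^2
\le C\norm{\gamma_n-z_n^\top\bg}_E^2\to0 .
\]

(b) By (a) and Proposition~\ref{prop:info}, $\Xi_n=M_n\zeta_n\dto\mathcal N(0,\Iperp)$. Take $z_n=M_n^\top h$, which converges to $z=M^\top h$. Then $T^{-1/2}z_n=r_n^{-1}h$, $z_n^\top\zeta_n=h^\top\Xi_n$ and $z^\top\I z=h^\top\Iperp h$, so the expansion in (a) becomes the one in (b).
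\end{proof}

\section{Concluding summary}
The argument runs as follows:
\[
\begin{aligned}
\text{two explicit test functions}
&\longrightarrow\text{bound and localization of }k_u\\
&\longrightarrow G_n\text{ is bounded and asymptotically isometric}\\
&\longrightarrow\text{LAN at the rate }\sqrt{T_n}\\
&\longrightarrow\text{diagonal form by Gram--Schmidt}.
\end{aligned}
\]
The condition $H>3/4$ makes $\nabla_\theta\log f_\theta$ square integrable at infinity, and $H<1$ makes the weight $\Lambda$ integrable at the origin. The condition $\Delta_n\to0$ is used once, to discard the noncentral periods of the Fej\'er kernel in Lemma~\ref{lem:kernel}. That error is $O(\Delta_n^2)$ whatever the size of $T_n$, which is why no relation between the mesh and the horizon is needed.

\end{document}
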